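# Repetitive play against a watchful Nature with an imperfect source of chance

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A player meets Nature in the same game over and over again. Nature has finitely many states, the player has an arbitrary set of actions, and the loss is bounded. Let $\bar\vartheta_n$ be the vector of relative frequencies of the first $n$ states and $\Phi(\bar\vartheta_n)$ the Bayes loss against it. Without knowing $n$, the player wants to keep small his *regret*, the excess of his total loss over $n\Phi(\bar\vartheta_n)$.

Hannan [6] obtained expected regret of order $\sqrt n$ with the help of an ideal random device. Samuel [12] carried the method over to statistical decisions, and Van Ryzin [16] found that there the errors of observation can take the place of the device. Jílovec and Šubert [8] brought the two cases under one theorem, for two states and any set of actions. Their rule does not use the law of the errors, which is what one wants when chance is found and not manufactured. However, their errors are independent and identically distributed, and their Nature fixes her moves beforehand.

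A Nature who watches the player learns something about his source from every action. Neyman and Okada [9] and Gossner and Vieille [5] showed that the relevant quantity is then entropy. In [5] the long-run minimax loss is determined for an independent, identically distributed source of known law. Valizadeh and Gohari [14], [15] let such a source leak to the opponent and proved convergence of the average loss at the rate $n^{-1/4}\sqrt{\log n}$. These works simulate the desired random moves accurately from the source. For an unknown source with memory this is in general impossible. Not even one nearly fair bit can be computed from it (Santha and Vazirani [13], Chor and Goldreich [2]), and the basic tasks of cryptography cannot be performed with it [3].

Here we admit both difficulties at once. Nature knows the player's strategy, watches his actions, and chooses the law of his source, with arbitrary dependence. The source gives one symbol per round, and Nature does not see the symbols. We require only that, after any past, the source supply entropy at rate $h$, up to a shortfall $\ell\ge1$. The player knows $h$ and $\ell$ and sees the past states. To each game belongs a number $h_0$, at most the logarithm of the number of states. For every finite game without a dominant action, for $h$ bounded away from the logarithm of the size of the alphabet, and for $n\ge\ell$, we prove that the minimax expected regret lies within constant factors of

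$$
\Psi(n,h,\ell)=(h_0-h)^+\,n+\sqrt{\frac{\ell\,n}{(h-h_0)^++(\ell/n)^{1/3}}}\;. \tag{1}
$$

Thus Hannan's order $\sqrt n$ survives exactly when $h>h_0$. At $h=h_0$ the order is $n^{2/3}$, and below $h_0$ it is $n$. The upper bound (Theorem 1) holds also for infinite action sets with $h_0>0$, and its strategy does not depend on $n$. The lower bound is Theorem 2. Its linear term comes from the entropy count of [5], [9]. Its second term comes from Nature's freedom to choose the source.

Section IV gives two applications. The value of Gossner and Vieille can be guaranteed by one strategy for all our sources. And, as in [8], noisy observations of the states may serve as the only source: if they are conditionally unbiased, have bounded conditional second moments and supply entropy at rate $h_0$, the regret is $O(n^{3/4})$.

Several tools are borrowed. Lemma 2 adapts the walk on an expanding graph of Doron, Moshkovitz, Oh and Zuckerman [4], including their use of a norm of order $1+\alpha$. Letting later symbols select a function of earlier ones goes back to [2], [10], and counting exceptional words to [18]. Playing each block from the symbols of the preceding one is the arrangement of [5]. Sources with a bounded density were used for impossibility proofs in [11]. Our strategies are obtained by an existence argument, and no claim is made about the cost of computing them.

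## II. PREREQUISITES

Logarithms are natural and $H$ denotes entropy. The set of states $\Theta$ has $m$ elements, $A$ is a nonempty set, and $w:\Theta\times A\to[0,1]$ is the loss. Let $X$ be the set of probability distributions on $A$ with finite support. We extend $w$ linearly in both arguments and put $\Phi(q)=\inf_a w(q,a)$. The closed convex hull of the vectors $w(\cdot,a)\in[0,1]^m$ is denoted by $W$. Inequalities between vectors are coordinatewise.

Let $Y$ be an alphabet of $M\ge2$ symbols. A *source* is a probability law $P$ for a sequence $y_1,y_2,\dots$ in $Y$. If $u$ is an initial word of positive probability, possibly empty, then $P_u$ is the conditional law of the symbols following $u$. For the source under consideration, $i_t$ is minus the logarithm of the probability of the first $t$ symbols. Given $0\le h\le\log M$ and $\ell\ge1$, our condition is

(C1) for every such $u$ and every bounded stopping time $T\ge 0$, the source $P_u$ satisfies $\mathsf E\,i_T\ge h\,\mathsf E T-\ell$.

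Here $\mathsf E\,i_T$ is the entropy of the stopped word. If each symbol has conditional entropy at least $h$ after every past, then $i_t-ht$ is a submartingale and (C1) holds. This covers independent symbols and the sources of [2] and [13]. Another sufficient condition is

(C2) for every such $u$ and every $t$, each word of length $t$ has $P_u$-probability at most $e^{\ell-ht}$.

Both conditions pass from $P$ to $P_u$. Neither allows a fair coin to be simulated. Indeed, a two-valued function of finitely many symbols takes one of its values on a set of uniform measure at least $1/2$. Multiply the uniform measure by $e^\ell$ on this set and normalize. The resulting source satisfies (C2) and gives that value probability at least $e^\ell/(1+e^\ell)$.

A *strategy of the player* and a *strategy of Nature* are sequences of mappings

$$
a_k=\sigma_k(\vartheta_1,y_1,\dots,\vartheta_{k-1},y_{k-1}),\qquad \vartheta_k=\tau_k(a_1,\dots,a_{k-1}).
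$$

The regret is

$$
r_n=\sum_{k=1}^n w(\vartheta_k,a_k)-n\Phi(\bar\vartheta_n).
$$

The pair $(P,\tau)$ is chosen after $\sigma$. A random choice of this pair would not increase the supremum of $\mathsf E r_n$. Since the whole play is a function of the symbols, sources that react to the play are included.

We define the *entropy of the game* by

$$
h_0=\sup_{x'\in X}\ \sup_{\eta>0}\ \inf\{H(x):x\in X,\ w(\cdot,x)\le w(\cdot,x')+\eta\}.
$$

Every point of a polytope in $\mathbb R^m$ lies above a point of a face of dimension at most $m-1$, so $h_0\le\log m$. In matching pennies $h_0=\log2$. A finite game has $h_0=0$ exactly when some action is dominant, that is, best in every state. For if there is no dominant action, some strictly positive prior has two Bayes actions with different loss vectors. Their mixtures give infinitely many admissible loss vectors, and only finitely many of these belong to pure actions.

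Among the distributions carried by a given finite set and having a given loss vector, entropy is least at an extreme point, which has at most $m+1$ atoms. Hence:

(P1) For $v\in W$ and $\eta>0$ there is an $x\in X$ with at most $m+1$ atoms such that $w(\cdot,x)\le v+\eta$ and $H(x)\le h_0+\eta$.

For finite games there is a converse.

(P2) If $A$ is finite, there are $x^*\in X$, a strictly positive prior $q$ and a constant $c_0>0$ such that the function $g(\vartheta,a)=w(\vartheta,a)-w(\vartheta,x^*)$ satisfies, for all $x\in X$,

$$
g(q,x)\ge0,\qquad H(x)\ge h_0-c_0\max_\vartheta g(\vartheta,x).
$$

To see this, note that by compactness $h_0$ is the supremum over $x'$ of $\min\{H(x):w(\cdot,x)\le w(\cdot,x')\}$. By Hoffman's theorem [7], the solution set of a solvable system of linear inequalities depends continuously, in the Hausdorff metric, on the right-hand sides. So the supremum is attained at some $x^*$. Lowering $w(\cdot,x^*)$ cannot decrease the minimum, so $x^*$ may be taken admissible. An admissible point of a polytope minimizes a linear function with strictly positive coefficients [1], which gives $q$.

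Now consider the polytope of pairs $(x,t)$ with $\max_\vartheta g(\vartheta,x)\le t\le1$. On it $t\ge0$, and $H(x)\ge h_0$ when $t=0$. For large $c_0$ the concave function $H(x)+c_0t$ is therefore at least $h_0$ at every vertex, hence everywhere. This proves (P2).

Finally, we recall the projected gradient inequality [17]. Let $v_1\in W$, let $\gamma_1\ge\gamma_2\ge\dots>0$, and let $v_{j+1}$ be the point of $W$ nearest to $v_j-\gamma_jp_j$, where the $p_j\in\mathbb R^m$ are arbitrary. Then

$$
\sum_{j=1}^J\langle v_j-v,p_j\rangle\le\frac m{2\gamma_J}+\frac12\sum_{j=1}^J\gamma_j|p_j|^2\qquad(v\in W). \tag{2}
$$

## III. GENERAL THEOREMS

Three lemmas precede the theorems. In them $h_1>0$ is fixed and $h_1/2\le h\le\log M$. The constants $c_1,c_2$ and $C$ depend only on $m,M,h_1$, and $C$ may change from line to line.

**Lemma 1.** *If $P$ satisfies* (C1) *and $t\ge\ell$, then $\mathsf E(ht-i_t)^+\le c_1\sqrt{\ell t}$.*

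Proof: Let $U(u)$ be the supremum of $\mathsf E(hT-i_T)$ over bounded stopping times, computed for $P_u$. Then $0\le U\le\ell$. Write $U_k=U(y_1\dots y_k)$. For $k<k'$ put

$$
\Delta=h(k'-k)-(i_{k'}-i_k)+U_{k'}-U_k .
$$

One may read up to time $k'$ and then stop almost optimally. Therefore $\mathsf E(\Delta\mid y_1,\dots,y_k)\le0$.

The conditional mean of $\exp(i_{k'}-i_k)$ is at most $M^{k'-k}$. Hence $i_{k'}-i_k$ exceeds $(k'-k)\log M+\rho$ with probability at most $e^{-\rho}$, and $\mathsf E\Delta^2\le C\ell^2$ when $k'-k\le2\ell$.

Divide the first $t$ symbols into at most $2t/\ell$ pieces of length at most $2\ell$. Then $ht-i_t\le\ell+\sum\Delta$. Subtracting from each $\Delta$ its conditional mean can only increase the sum, and makes its terms orthogonal. Thus $\mathsf E(ht-i_t)^+\le\ell+C\ell\sqrt{2t/\ell}$, which gives the assertion.

The next lemma does not produce a uniform variable. It produces one for which rare events remain rare.

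**Lemma 2.** *There is a constant $c_2\ge1$ with the following property. For every integer $N\ge2$ there are $s\le c_2(\ell+\log N)$ and a mapping $F:Y^s\to\{1,\dots,N\}$ such that*

$$
P\{F(y_1,\dots,y_s)\in B\}\le c_2\,(|B|/N)^{1/(c_2\ell)}
$$

*for every $B\subset\{1,\dots,N\}$ and every $P$ satisfying* (C1).

Proof: Put $\kappa=4(\log24)/h_1$ and $\Lambda=M^\kappa$. For a constant $c\ge\max(1,\kappa)$ let

$$
d=\lceil c\ell\rceil,\quad D=M^d,\quad \alpha=\kappa/d,\quad \beta=e^{-h_1d/4},\quad \gamma=\frac{4c_1}{h_1}\sqrt{\ell/d}.
$$

Then $\alpha\le1$, $D^\alpha=\Lambda$ and $\beta^\alpha=1/24$. We take $c$ so large that $\gamma+\Lambda(\gamma+2\beta)\le1/8$.

Let $\mu$ be the conditional law of the next $d$ symbols after any initial word. By Lemma 1 and Markov's inequality, the words $\xi$ with $\mu(\xi)>\beta$ have total probability at most $\gamma$. Consequently

$$
\sum_\xi\mu(\xi)^{1+\alpha}\le\gamma+\tfrac1{24},\qquad \mu(E)\le\gamma+\beta|E|\quad(E\subset Y^d). \tag{3}
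$$

By convexity, (3) also holds for mixtures of such laws.

Put $K=N/(81D^4)$. We claim that there are permutations $\Gamma_\xi$ of $\{1,\dots,N\}$, one for each $\xi\in Y^d$, such that

$$
\Big|\bigcup_\xi\Gamma_\xi(S)\Big|\ge(D-2)|S|\qquad\text{whenever }|S|\le K. \tag{4}
$$

Choose them independently and uniformly. For a set $S$ of size $j\le K$, reveal the $Dj$ images one at a time. Each repeats an earlier image with conditional probability at most $2Dj/N$. The probability that some set of size $j$ has at least $2j$ repetitions is thus at most

$$
\binom Nj\binom{Dj}{2j}\Big(\frac{2Dj}N\Big)^{2j}\le\Big(\frac{e^3D^4j}N\Big)^j\le4^{-j}.
$$

The sum over $j\ge1$ is less than one, which proves the claim.

Start at the point $1$, read the source in words of length $d$, and move from $z$ to $\Gamma_\xi(z)$ on reading $\xi$. Let $p$ and $p'$ be the laws of the position before and after some step, and put

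$$
Z=\sum_z p(z)^{1+\alpha},\qquad Z'=\sum_z p'(z)^{1+\alpha}.
$$

The edge $(z,\xi)$ carries the mass $p(z)\mu_z(\xi)$, where $\mu_z$ satisfies (3).

Order the points by decreasing $p$ and call the first $\lfloor K\rfloor$ of them heavy. The others have $p(z)\le1/K$. List the edges leaving heavy points in this order, and call an edge repeated if an earlier edge has the same end. Let $n_z$ be the number of repeated edges leaving $z$. By (4), the first $j$ heavy points have at most $2j$ repeated edges in all. Summation by parts gives

$$
\sum_{z\text{ heavy}} n_z\,p(z)^{1+\alpha}\le2Z.
$$

Write $p'=p_1+p_2+p_3$, according as the mass arrives by an unrepeated edge from a heavy point, by a repeated edge, or from a point that is not heavy. At most one edge of the first kind ends at any point, and exactly $D$ edges end there altogether. Hence (3) and Hölder's inequality give

$$
\sum p_1^{1+\alpha}\le(\gamma+\tfrac1{24})Z,\qquad
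\sum p_2^{1+\alpha}\le\Lambda(\gamma+2\beta)Z,\qquad
\sum p_3^{1+\alpha}\le\Lambda K^{-\alpha}.
$$

Since $Z'$ is at most three times the sum of these quantities, $Z'\le Z/2+3\Lambda K^{-\alpha}$. Moreover $K^{-\alpha}\le81\Lambda^4N^{-\alpha}$.

Let $F$ be the position after $\lceil\alpha\log_2N\rceil$ steps. It uses at most $d+\kappa\log_2N$ symbols, and its law has $Z\le CN^{-\alpha}$. By Hölder's inequality,

$$
P\{F\in B\}\le Z^{1/(1+\alpha)}|B|^{\alpha/(1+\alpha)}\le C(|B|/N)^{\alpha/2}.
$$

As $1/\alpha\le C\ell$, the lemma follows.

A *plan of length $b$ and rate $h_1$* assigns to each sequence $\vartheta_1,\dots,\vartheta_{k-1}$, $k\le b$, a distribution $x_k\in X$ with at most $m+1$ atoms, in such a way that always

$$
H(x_1)+\dots+H(x_k)\le h_1k+1.
$$

The departure of a play from the plan is measured by

$$
S_k=\sum_{i\le k}\big(w(\vartheta_i,a_i)-w(\vartheta_i,x_i)\big),\qquad S^*=\max_{0\le k\le b}S_k.
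$$

**Lemma 3.** *Let $t,b$ be integers with $\ell\le t\le b$, and let a plan of length $b$ and rate $h_1$ be given. There is a rule determining $a_k$, $k\le b$, from a word in $Y^t$ and from $\vartheta_1,\dots,\vartheta_{k-1}$, with the following property. If the word consists of the first $t$ symbols of a source satisfying* (C1), *then, against every strategy $\tau$ of Nature,*

$$
\mathsf E S^*\le C\sqrt{\ell b}+(b-ht/h_1)^+ .
$$

Proof: We first study an ideal experiment. Let $\omega$ be uniform on $[0,1]^b$, and let $a_k$ be drawn from $x_k$ by means of the coordinate $\omega_k$. Fix $\tau$ and put

$$
I_k=-\sum_{i\le k}\log x_i(a_i),\qquad I^*=\max_{0\le k\le b}\Big(I_k-\sum_{i\le k}H(x_i)\Big).
$$

For an integer $j\ge0$ let $\nu$ be the number of rounds $k\le b$ with $I_{k-1}\le j$, and define

$$
f_{j,\tau}(\omega)=\max_{0\le k\le\nu}S_k+(b-\nu)-(b-j/h_1)^+ .
$$

The increments of $S_k$ are at most one, so for every $\omega$

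$$
S^*\le f_{j,\tau}+(b-j/h_1)^+,\qquad f_{j,\tau}\le b. \tag{5}
$$

If $\nu<b$, then $j<I_\nu\le h_1\nu+1+I^*$. In every case, therefore, $f_{j,\tau}\le S^*+(1+I^*)/h_1$.

In the ideal experiment $S_k$ is a martingale with increments in $[-1,1]$. The variable $\zeta=-\log x_k(a_k)\ge0$ has conditional mean $H(x_k)$, and $e^\zeta$ has conditional mean at most $m+1$. For $0\le\lambda\le1/2$ we have $e^{\lambda\zeta}\le1+\lambda\zeta+2\lambda^2e^\zeta$. So the conditional mean of $e^{\lambda(\zeta-H(x_k))}$ is at most $e^{2(m+1)\lambda^2}$. Apply the exponential maximal inequality to both martingales, with $\lambda$ a small multiple of $\rho/b$. This yields

$$
\Pr\{f_{j,\tau}>\rho\}\le Ce^{-\rho^2/(Cb)}\qquad(0\le\rho\le b). \tag{6}
$$

Next we count the functions $f_{j,\tau}$. Such a function involves $\tau$ only at histories $a_1,\dots,a_{k-1}$ whose ideal probability $e^{-I_{k-1}}$ is at least $e^{-j}$. There are at most $e^j$ such histories of each length, hence at most $L_j=\lceil be^j\rceil$ in all. Those of a given length are determined by Nature's moves at the shorter ones. Listing her moves by increasing length of the history therefore encodes the function. So, for fixed $j$, there are at most $m^{L_j}$ different functions $f_{j,\tau}$.

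Take $N=\lceil\exp(c\sqrt{\ell b})\rceil$, with a constant $c$ so large that

$$
m\,M^b\,b\,e^{-2\sqrt N}\le\tfrac14,\qquad N^{-1/(4c_2\ell)}\le\sqrt{\ell/b}. \tag{7}
$$

Let $F$ and $s\le C\sqrt{\ell b}$ be given by Lemma 2. If $t-s<\ell$, then $t\le C\sqrt{\ell b}$ and the assertion follows from $S^*\le b$. Assume therefore $t-s\ge\ell$.

Form a table of independent uniform points $\omega(\xi,z)\in[0,1]^b$, for $\xi\in Y^{t-s}$ and $1\le z\le N$. Call $\xi$ *exceptional* for $(j,\tau)$ if, for some $\rho\in\{0,\dots,b-1\}$,

$$
\frac1N\,\big|\{z:f_{j,\tau}(\omega(\xi,z))>\rho\}\big|>\Pr\{f_{j,\tau}>\rho\}+N^{-1/4}.
$$

By Hoeffding's inequality this has probability at most $be^{-2\sqrt N}$, independently for different $\xi$. By (7), the probability that some $\tau$ has at least $L_j$ exceptional words at level $j$ is at most

$$
m^{L_j}\big(M^bbe^{-2\sqrt N}\big)^{L_j}\le4^{-L_j}\le4^{-j-1}.
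$$

The sum over $j\ge0$ is less than one. We may thus fix a table in which every pair $(j,\tau)$ has at most $be^j$ exceptional words.

The rule is as follows. Let $\xi$ be the first $t-s$ symbols, let $z$ be the value of $F$ on the last $s$, and play with $\omega(\xi,z)$.

Fix now the source $P$ and the strategy $\tau$. For the analysis put

$$
j(\xi)=\min\{\lceil h_1b\rceil,\ \lfloor-\log P(\xi)-3\log b\rfloor\}.
$$

A word with $j(\xi)=j\ge0$ has probability at most $e^{-j}b^{-3}$. The event that $j(\xi)\ge0$ and $\xi$ is exceptional for $(j(\xi),\tau)$ therefore has probability at most $(\lceil h_1b\rceil+1)b^{-2}$. It contributes at most $C$ to $\mathsf ES^*$.

Suppose that $j(\xi)=j\ge0$ and $\xi$ is not exceptional. Lemma 2 applies to $P_\xi$. Together with (6) and (7) it gives

$$
\mathsf E\big(f_{j,\tau}(\omega(\xi,z))^+\mid\xi\big)\le c_2\sum_{\rho=0}^{b-1}\Big(Ce^{-\rho^2/(Cb)}+N^{-1/4}\Big)^{1/(c_2\ell)}\le C\sqrt{\ell b}.
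$$

If $j(\xi)<0$, we use $S^*\le b\le(b-j(\xi)/h_1)^+$. In view of (5) we obtain

$$
\mathsf ES^*\le C\sqrt{\ell b}+\mathsf E\,(b-j(\xi)/h_1)^+.
$$

Finally,

$$
(b-j(\xi)/h_1)^+\le(b-ht/h_1)^++\frac{hs+\big(h(t-s)-i_{t-s}\big)^++3\log b+1}{h_1},
$$

and Lemma 1 completes the proof.

**Theorem 1.** *Let $A$ be arbitrary and $h_0>0$. Let $0\le h\le\log M$ and $\ell\ge1$. There is a strategy of the player such that*

$$
\mathsf E\,r_n\le C\,\Psi(n,h,\ell)
$$

*for every $n\ge\ell$, every source satisfying* (C1) *and every strategy of Nature. The constant $C$ depends only on $m$, $M$ and $h_0$.*

Proof: If $h<h_0/2$, the assertion follows from $r_n\le n$. Otherwise we use the lemmas with $h_1=h_0$.

For a block of $b$ rounds apply (2) with $\gamma_k=b^{-1/2}$, taking for $p_k$ the unit vector of the state $\vartheta_k$. Choose $x_k$ from $v_k$ by (P1) with $\eta=1/b$. This is a plan of rate $h_0$. On every initial part of the block, $\sum w(\vartheta_k,x_k)$ exceeds the Bayes loss of that part by at most $C\sqrt b$.

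Put $\delta=\min\{1,(h-h_0)^+/h_0\}$ and divide time into blocks of lengths

$$
b_1=\lceil\ell\rceil,\qquad b_{j+1}=b_j+\big\lceil\delta b_j+\sqrt{\ell b_j}\,\big\rceil .
$$

Note that $b_{j+1}\le4b_j$. In the first block play a fixed action. In block $j+1$ carry out the plan of length $b_{j+1}$ by the rule of Lemma 3, using the symbols received during block $j$.

Condition on the symbols of the blocks before the $j$-th. They determine the whole play up to the end of block $j$, and so they determine the strategy which Nature follows in block $j+1$. The conditional law of the remaining symbols satisfies (C1). By Lemma 3, the expected regret on any initial part of block $j+1$ is at most

$$
C\sqrt{\ell b_j}+(h_0-h)^+\,b_j/h_0 .
$$

Regret is subadditive over consecutive intervals. If round $n$ lies in block $J+1$, it follows that

$$
\mathsf Er_n\le b_1+\frac{(h_0-h)^+}{h_0}\,n+C\sum_{j\le J}\sqrt{\ell b_j}. \tag{8}
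$$

We estimate the sum in two ways. First, $\sqrt{b_{j+1}}-\sqrt{b_j}\ge\sqrt\ell/3$. Hence $b_j\ge\ell j^2/9$ and $J\le3(n/\ell)^{1/3}$, so that

$$
\sum_{j\le J}\sqrt{\ell b_j}\le\sqrt{\ell nJ}\le\sqrt3\,\ell^{1/3}n^{2/3}. \tag{9}
$$

Second, let $\delta>0$, $n_0=0$ and $n_j=b_1+\dots+b_j$. Summing the recursion gives $b_j\ge\delta n_{j-1}$, whence $b_j\ge\delta n_j/2$. Thus

$$
\sqrt{b_j}\le\sqrt{2/\delta}\;\frac{b_j}{\sqrt{n_j}}\le2\sqrt{2/\delta}\,\big(\sqrt{n_j}-\sqrt{n_{j-1}}\big),
$$

and the sum in (8) is at most $2\sqrt{2\ell n/\delta}\le C\sqrt{\ell n/(h-h_0)}$.

The smaller of the two estimates is at most a constant multiple of the second term of (1). The same is true of $b_1\le2\ell$, because $n\ge\ell$. The theorem is proved.

**Theorem 2.** *Let $A$ be finite, $h_0>0$ and $\eta>0$. There is a constant $c'>0$, depending only on the game and on $\eta$, with the following property. If $0\le h\le\log M-\eta$ and $1\le\ell\le n$, then for every strategy of the player there are a source satisfying* (C2) *and a strategy of Nature such that, with $g$ as in* (P2),

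$$
\mathsf E\,r_n\ge\mathsf E\sum_{k=1}^n g(\vartheta_k,a_k)\ge c'\,\Psi(n,h,\ell).
$$

Proof: The first inequality holds because $\Phi(\bar\vartheta_n)\le w(\bar\vartheta_n,x^*)$. Write $R_k=\mathsf Eg(\vartheta_k,a_k)$ and $R=\sum_{k\le n}R_k$. It suffices to obtain each of the two terms of (1) separately. We may assume $\eta\le1/8$. We may also identify actions with the same loss vector, since this leaves $h_0$ unchanged and Nature can ignore the distinction.

For $0\le h'\le\log M$ there are integers $M_k\in[1,M]$ such that

$$
h'k-\log2\le\log(M_1\cdots M_k)\le h'k\qquad\text{for all }k .
$$

Indeed, take $1\le i<M$ with $\log i\le h'\le\log(i+1)$. Choose $M_k=i+1$ whenever the right inequality allows it, and $M_k=i$ otherwise. Let $Q_{h'}$ be the source whose symbols are independent, the $k$-th being uniform on $M_k$ values. It gives any prescribed $t$ consecutive symbols probability at most $2e^{-h't}$.

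*The first term.* Use the source $Q_h$, which satisfies (C2). Let Nature maximize the conditional mean of $g(\vartheta,a_k)$ given $a_1,\dots,a_{k-1}$. The actions are functions of the symbols, so (P2) gives

$$
hn\ge H(y_1,\dots,y_n)\ge\sum_{k\le n}H(a_k\mid a_1,\dots,a_{k-1})\ge h_0n-c_0R. \tag{10}
$$

Thus $R\ge(h_0-h)n/c_0$.

*The second term.* The idea is that a player with small losses cannot save much entropy. His actions must then depend on recent symbols, and the source can bias these in Nature's favour.

Put $\varepsilon=(h-h_0)^+$ and $c_3=\max(1,24/h_0)$. Fix $c>0$ so small that

$$
c\le\eta/8,\qquad (12c/\eta)\log|A|\le h_0/4,\qquad 2c_0c\le\min(1,h_0/8), \tag{11}
$$

and let

$$
b=\min\big\{n,\ \lceil c_3(\varepsilon n+\ell^{1/3}n^{2/3})\rceil\big\},\qquad \lambda=c\sqrt{\ell/b},\qquad h'=h+\eta\ell/b .
$$

Then $b\ge\ell$, so $\lambda\le c$ and $h'\le\log M$. Also $b\le2c_3(\varepsilon+(\ell/n)^{1/3})n$, so $\lambda n$ is at least a constant multiple of the second term of (1). It remains to make $R$ at least a constant multiple of $\lambda n$.

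Write $Q=Q_{h'}$. Divide the $n$ rounds into blocks of length $b$, the last one possibly shorter. Let $\mathcal G_k$ be generated by $a_1,\dots,a_{k-1}$ and by the symbols of all blocks preceding the block of $k$. We define Nature's mappings $\tau_k$ and factors $\varphi_k$ by induction.

Once $\tau_1,\dots,\tau_{k-1}$ are known, $a_1,\dots,a_k$ are functions of the symbols. Let $x_k$ be the conditional law of $a_k$ given $\mathcal G_k$ under $Q$. Put $\lambda_k=\lambda$ if the logarithm of the product of the earlier factors of the same block has modulus at most $\eta\ell/4$, and $\lambda_k=0$ otherwise. Let $V(\vartheta,x)$ be the variance of $g(\vartheta,a)$ when $a$ has the law $x$. Choose $\vartheta_k=\tau_k(a_1,\dots,a_{k-1})$ to maximize over $\vartheta$

$$
\mathsf E\big(g(\vartheta,x_k)+\lambda_kV(\vartheta,x_k)\mid a_1,\dots,a_{k-1}\big), \tag{12}
$$

the expectation being taken under $\varphi_1\cdots\varphi_{k-1}\,dQ$. Then put

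$$
\varphi_k=1+\lambda_k\big(g(\vartheta_k,a_k)-g(\vartheta_k,x_k)\big).
$$

This factor lies in $[1-\lambda,1+\lambda]$ and is a function of $\mathcal G_k$ and $a_k$. Its conditional $Q$-mean given $\mathcal G_k$ is one. Our source is $dP=\varphi_1\cdots\varphi_n\,dQ$, and from now on all expectations and entropies refer to $P$.

On $\mathcal G_k$ the measure $P$ agrees with the one used in (12). The conditional $P$-law of $a_k$ given $\mathcal G_k$ is

$$
x_k'(a)=x_k(a)\big[1+\lambda_k\big(g(\vartheta_k,a)-g(\vartheta_k,x_k)\big)\big].
$$

Hence $R_k$ is the mean of the maximum in (12). Dropping the variance term gives the first inequality below, and averaging (12) over $q$ gives the second:

$$
R_k\ge\mathsf E\max_\vartheta\mathsf E\big(g(\vartheta,x_k)\mid a_1,\dots,a_{k-1}\big),\qquad R_k\ge\mathsf E\,\lambda_k\psi(x_k)\ge0, \tag{13}
$$

where $\psi(x)=\sum_\vartheta q_\vartheta V(\vartheta,x)$.

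We check (C2). The product $f$ of the factors of one block is the conditional density, relative to $Q$, of the symbols of that block given the earlier blocks. Since $|\log\varphi_k|\le2\lambda\le\eta\ell/4$, we have $|\log f|\le\eta\ell/2$. The conditional probability of a segment of a block, given everything before it, is its $Q$-probability times a ratio of two averages of $f$. This ratio is at most $e^{\eta\ell}$. Any $t$ consecutive positions meet at most $t/b+2$ blocks. The conditional probability of a word in these positions is therefore at most

$$
2e^{-h't}e^{\eta\ell(t/b+2)}=2e^{2\eta\ell}e^{-ht}\le e^{\ell-ht}.
$$

Next, $\lambda_k$ is seldom zero. The conditional mean of $\log\varphi_k$ given $\mathcal G_k$ is the Kullback–Leibler divergence of $x'_k$ from $x_k$, which lies in $[0,\lambda^2]$. The conditional variance is at most $4\lambda^2$. Hence $\mathsf E|\log f|\le\lambda^2b+2\lambda\sqrt b\le3c\ell$. If $\lambda_k=0$, then $|\log f|>\eta\ell/4$ for the block of $k$. Thus

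$$
P\{\lambda_k=0\}\le12c/\eta. \tag{14}
$$

If $R>\lambda n$ we have finished, so assume $R\le\lambda n$. We shall estimate $\sum_kH(a_k\mid\mathcal G_k)$ from both sides. Since $\sum_a|x'_k(a)-x_k(a)|\le\lambda$ and $|g|\le1$, property (P2) and (13) give

$$
H(a_k\mid a_1,\dots,a_{k-1})\ge h_0-c_0(R_k+\lambda). \tag{15}
$$

Suppose that a block ends at round $k<n$. Then $b<n$, and so $b\ge c_3(\varepsilon n+\ell^{1/3}n^{2/3})$. The word $u=y_1\dots y_k$ takes at most $e^{h'k}$ values and determines $a_1,\dots,a_k$. By (15) and (11),

$$
H(u\mid a_1,\dots,a_k)\le(h'-h_0)k+2c_0\lambda n\le\big(\varepsilon+2\sqrt{\ell/b}\,\big)n\le\frac{3b}{c_3}\le\frac{h_0b}8 .
$$

Over the following block, the sum of the differences $H(a_i\mid a_1,\dots,a_{i-1})-H(a_i\mid\mathcal G_i)$ is the conditional mutual information between $u$ and the actions of that block, given $a_1,\dots,a_k$. It is therefore at most $h_0b/8$. For the first block the sum is zero, and there are at most $n/b$ other blocks. With (15) and (11) this gives

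$$
\sum_{k\le n}H(a_k\mid\mathcal G_k)\ge h_0n-2c_0\lambda n-\tfrac18h_0n\ge\tfrac34h_0n. \tag{16}
$$

On the other hand, $q$ is strictly positive and distinct actions have distinct loss vectors. So the continuous function $\psi$ vanishes only at point masses. By compactness there is a constant $c_4>0$ with $H(x)\le h_0/4+c_4\psi(x)$ for all $x$. Since $x'_k\le2x_k$, we have $\psi(x'_k)\le2\psi(x_k)$. Now (11), (13) and (14) yield

$$
H(a_k\mid\mathcal G_k)=\mathsf EH(x'_k)\le\frac{h_0}4+\frac{2c_4R_k}\lambda+P\{\lambda_k=0\}\log|A|\le\frac{h_0}2+\frac{2c_4R_k}\lambda .
$$

Summing over $k$ and comparing with (16), we obtain $R\ge h_0\lambda n/(8c_4)$. This finishes the proof.

## IV. APPLICATIONS TO THE MINIMAX LOSS AND TO NOISY OBSERVATIONS

Since (C2) implies (C1), Theorems 1 and 2 give the order (1) for either class of sources. Matching pennies, with $M\ge3$ and $h=\log2$, shows what ignorance of the law costs. With a known fair coin the player keeps his expected loss at most $n/2+1/2$. Against the class (C2), Theorem 2 forces an expected loss of at least $n/2+c'\ell^{1/3}n^{2/3}$.

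To first order, however, ignorance does not increase the minimax loss. For finite $A$ put

$$
\operatorname{val}(h)=\min\Big\{p\max_\vartheta w(\vartheta,x)+(1-p)\max_\vartheta w(\vartheta,x')\Big\},
$$

the minimum being taken over $p\in[0,1]$ and $x,x'\in X$ with $pH(x)+(1-p)H(x')\le h$. By [5], this is the least long-run average loss which can be guaranteed with a known independent, identically distributed source of entropy $h$.

**Corollary.** *Let $A$ be finite, $0<h\le\log M$ and $\ell\ge1$. There is a strategy whose expected average loss in $n\ge\ell$ rounds is at most $\operatorname{val}(h)+C(\ell/n)^{1/3}$, for every source satisfying* (C1) *and every strategy of Nature. Here $C$ depends only on $m,M,h$.*

Proof: Take a minimizing triple with $H(x)\ge H(x')$. As in (P1), both distributions may be given at most $m+1$ atoms. Within a block use $x$ in round $k$ if $\lfloor pk\rfloor>\lfloor p(k-1)\rfloor$, and $x'$ otherwise. This is a plan of rate $h$, and its loss in $k$ rounds is at most $k\operatorname{val}(h)+1$. Repeat the proof of Theorem 1 with these plans, with $h_1=h$ and with $\delta=0$. Lemma 3 and (9) give the assertion.

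We return at last to the situation of [8]. The player no longer sees the states and has no separate source. After round $k$ he receives only a random vector $\hat\vartheta_k\in\mathbb R^m$, and his actions are functions of the earlier vectors. Nature watches the actions as before.

Let $\mathcal F_k$ be generated by $\hat\vartheta_1,\dots,\hat\vartheta_k$, and let $e(\vartheta)$ be the unit vector of the state $\vartheta$. Let $\chi:\mathbb R^m\to Y$ be a fixed Borel mapping and $K_0$ a constant. Independence is replaced by the following conditions, required almost surely for all $k\ge1$:

(C3) $\mathsf E(\hat\vartheta_k\mid\mathcal F_{k-1})=e(\vartheta_k)$ and $\mathsf E(|\hat\vartheta_k|^2\mid\mathcal F_{k-1})\le K_0$;

(C4) the conditional law of $\chi(\hat\vartheta_k),\chi(\hat\vartheta_{k+1}),\dots$ given $\mathcal F_{k-1}$ satisfies (C1) with $h=h_0$.

**Theorem 3.** *Let $A$ be arbitrary, $0<h_0\le\log M$ and $\ell\ge1$. There is a nonrandomized strategy, depending only on the game, on $\chi$ and on $\ell$, such that*

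$$
\mathsf E\,r_n\le C\,\ell^{1/4}n^{3/4}\qquad(n\ge\ell)
$$

*for every strategy of Nature and every process of observations satisfying* (C3) *and* (C4). *The constant $C$ depends only on $m,M,h_0,K_0$.*

Proof: Put $L=\lceil\ell\rceil$ and use blocks of lengths $b_j=jL$. Let $p_j$ be the sum of the observations of block $j$. Fix $v_1,v_2\in W$, and let $v_{j+2}$ be the point of $W$ nearest to $v_j-p_j/(Lj^{3/2})$.

By (P1) and the compactness of $W$, we can choose $x^{(j)}\in X$ as a finitely valued Borel function of $v_j$, with at most $m+1$ atoms and with

$$
w(\cdot,x^{(j)})\le v_j+2/b_j,\qquad H(x^{(j)})\le h_0+1/b_j.
$$

In the first block play a fixed action. In block $j\ge2$ carry out the constant plan $x^{(j)}$ by Lemma 3, with $h=h_1=h_0$, using the symbols $\chi(\hat\vartheta_k)$ of block $j-1$.

The observations of the first $j-2$ blocks determine $v_j$ and the whole play up to the end of block $j-1$. Conditionally on them, Lemma 3 applies by (C4). By (C3), the mean of $\sum v_j(\vartheta_k)$ over block $j$ equals $\mathsf E\langle v_j,p_j\rangle$. The expected loss in block $j$ is thus at most

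$$
\mathsf E\langle v_j,p_j\rangle+CL\sqrt j .
$$

This is trivially true for $j=1$ as well.

Let the first $n$ rounds contain $J$ complete blocks, of total length $n'$. If $J=0$, then $r_n\le n<2\ell$ and the assertion holds. Otherwise apply (2) separately to the odd and to the even blocks. Since $\mathsf E|p_j|^2\le K_0j^2L^2$,

$$
\mathsf E\sum_{j\le J}\langle v_j,p_j\rangle\le\mathsf E\min_{v\in W}\Big\langle v,\sum_{k\le n'}\hat\vartheta_k\Big\rangle+CLJ^{3/2}.
$$

The minimum exceeds $n'\Phi(\bar\vartheta_{n'})$ by at most $\sqrt m\,\big|\sum_{k\le n'}(\hat\vartheta_k-e(\vartheta_k))\big|$. By (C3), the mean of this quantity is at most $\sqrt{mK_0n}$. The unfinished block adds at most $(J+1)L$ to the regret. Altogether $\mathsf Er_n\le C(LJ^{3/2}+\sqrt n)$, and $J^2L\le2n$ gives the theorem.

For example, let $\hat\vartheta_k=e(\vartheta_k)+\zeta_k$, where the errors take values in a fixed finite set. Theorem 3 applies whenever, after every past, the next error has mean zero and entropy at least $h_0>0$. In a finite game this level cannot be lowered. If the errors are independent with entropy $h<h_0$, the count (10), applied to the errors in place of the symbols, gives linear regret for every nonrandomized strategy. We do not know whether the exponent $3/4$ in Theorem 3 is best possible.

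## Summary

A game with finitely many states and bounded loss is repeated against a Nature who watches the player's actions. The player sees the past states, and his only randomness is a private sequence of symbols whose law Nature chooses. After every past, this sequence must supply entropy at a known rate $h$, up to a known shortfall $\ell\ge1$. For every finite game without a dominant action, and for $h$ bounded away from its largest possible value, the minimax expected regret in $n\ge\ell$ rounds is determined up to constant factors, jointly in $n$, $h$ and $\ell$. Its order in $n$ is $\sqrt n$, $n^{2/3}$ or $n$ according as $h$ is above, equal to or below the entropy $h_0$ of the game. The upper bound extends to arbitrary action sets with $h_0>0$. If the player receives only conditionally unbiased observations of the states, with bounded conditional second moments, which after quantization satisfy the same entropy condition at rate $h_0$, then a nonrandomized strategy has regret $O(n^{3/4})$ without any assumption of independence.
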